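\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bm}[1]{\mbox{\boldmath{$#1$}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}

\begin{document}

\title{Multiple Sink Location in Dynamic Path Networks with Uniform Capacity: Splittable Supplies and a Faster Minisum Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the $k$-sink location problem in a dynamic path network with $n$ vertices, uniform edge capacity and continuous supplies.
Higashikawa, Golin and Katoh solved the minimax problem in $O(kn)$ time and the minisum problem in $n^{2+o(1)}$ time, assuming that the whole supply of a vertex goes to one sink.
They asked whether $O(kn)$ time also suffices for the minisum problem.
We drop their assumption and let an arbitrary given set of vertices split their supplies.
In this model we solve the minisum problem exactly in $O(n\log\log k)$ expected time, and in $O(n\log k)$ deterministic time.
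This answers their question and improves the bound $O(n\log^2 n\log k)$ that follows from later work.
We also solve the minimax problem in $O(\min\{n\log n,\ n+k^2\log^2 n\})$ deterministic time, a bound that was known when no vertex may split.
\end{abstract}

\section{Introduction}
When a tsunami approaches a coastal town, the time that residents need to reach a shelter depends both on distance and on congestion.
A planner must therefore choose the shelter sites together with the assignment of residents to them.
This paper treats the case where the town lies along one road.

Congestion is modeled by the {\it dynamic networks} of Ford and Fulkerson~\cite{ff}.
Vertices hold supplies, and every edge has a length and a capacity, which bounds the rate at which flow enters it.
The {\it $k$-sink location problem} asks for $k$ sinks to which all supply is sent.
Its {\it minimax} version minimizes the latest arrival time, and its {\it minisum} version minimizes the sum of arrival times.
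Throughout this paper the network is a path with $n$ vertices, all edges have the same capacity, and supply is a fluid.

Higashikawa, Golin and Katoh~\cite{hgk} assumed that the supply of a vertex is never split between sinks.
They obtained the time bounds $O(kn)$ for the minimax problem and $O(n^2\cdot\min\{k,2^{O(\sqrt{\log k\log\log n})}\})$ for the minisum problem, and posed an $O(kn)$ bound for the latter as an open problem.
Under the same assumption, Bhattacharya et al.~\cite{bghkk} solved the minimax problem in $O(\min\{n\log n,\ n+k^2\log^2n\})$ time, and Benkoczi et al.~\cite{bbhkk} solved the minisum problem in $O(kn\log^3n)$ time.
Higashikawa et al.~\cite{hktw} improved the minisum bound to $\min\{O(kn\log^2n),\ n2^{O(\sqrt{\log k\log\log n})}\log^2n\}$, and also covered the {\it non-confluent} model, where every supply may be split.
They use Schieber's algorithm~\cite{s} for minimum $k$-link paths in Monge graphs.
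Chi and Lian~\cite{cl} recently found such paths with $O(n\log k)$ operations and weight queries, so the minisum bound becomes $O(n\log^2n\log k)$.
None of these minisum bounds is $O(kn)$ for all $k$.

In this paper, the input specifies an arbitrary set of {\it splittable} vertices.
The empty set gives the model of~\cite{hgk}, and the set of all vertices gives the non-confluent model.
For every such set we prove the following.
\begin{itemize}
\item The minimax problem can be solved in $O(\min\{n\log n,\ n+k^2\log^2n\})$ time, which is $O(n\log k)$ (Theorem~\ref{thm:mm}).
The gain over~\cite{bghkk} lies in the model, since the bound is the same.
The sorted matrix search of~\cite{bghkk} uses the fact that the optimum is the 1-sink cost of a subpath, which fails once supplies can be split.
We know of no earlier algorithm for that case.
\item The minisum problem can be solved in $O(n\log k)$ deterministic time and in $O(n\log\log k)$ expected time (Theorem~\ref{thm:ms}).
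This settles the open problem of~\cite{hgk} and improves the above bounds in both of the earlier models.
\end{itemize}
Arithmetic operations and comparisons on real numbers take unit time.
In time bounds, $\log x$ means $\max\{1,\log_2x\}$.

\section{Minimax $k$-sink location problem}

\subsection{Preliminaries}

\subsubsection{Model definition:}
The vertices are points $v_1<\dots<v_n$ on the real line, and $P=[v_1,v_n]$.
Vertex $v_h$ has supply $w_h>0$, every edge has capacity $c>0$, and flow needs time $\tau>0$ per unit distance.
Supply located at a sink arrives at time $0$.
After replacing $v_h$ by $\tau v_h$ and $w_h$ by $w_h/c$, we may assume $\tau=c=1$.
We also assume $k<n$, since otherwise every vertex gets a sink.

Let $W_h=w_1+\dots+w_h$ and $W_0=0$.
We label the infinitesimal units of supply from left to right by the points of $(0,W_n]$, so that $v_h$ owns $(W_{h-1},W_h]$.
We call $[W_{h-1},W_h]$ {\it cell $h$}.
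Let $Z$ consist of the points $W_0,\dots,W_n$ and the cells of all splittable vertices.

\subsubsection{Sink location and divider:}
A {\it plan} consists of a sink location ${\bm x}=(x_1,\dots,x_k)\in P^k$ and a {\it divider} $0=z_0\le z_1\le\dots\le z_k=W_n$ with all $z_i\in Z$.
The {\it group} $(z_{i-1},z_i]$ is sent to $x_i$.
The {\it span} of a nonempty group is the subpath between the first and the last vertex that own a part of it.
Define
\begin{align}
L(z,x)&=\max\{x-v_h+W_h-z \mid W_h>z,\ v_h<x\},\label{eq:L}\\
R(x,z)&=\max\{v_h-x+z-W_{h-1}\mid v_h>x,\ W_{h-1}<z\},\label{eq:R}
\end{align}
where the maximum of the empty set is $0$.
Suppose that the sink $x$ of a group lies in its span.
It is known that a unit $y$ of the group arrives at time $L(y,x)$ if it starts to the left of $x$, and at time $R(x,y)$ if it starts to the right (see \cite{hgk} and \cite[Section~2.2]{hktw}).
We put
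\[
S_L(z,x)=\int_z^{W_n}L(y,x)\,dy,\qquad S_R(x,z)=\int_0^zR(x,y)\,dy .
\]

\subsubsection{Problem definition:}
The two problems ask for a plan as follows:
\begin{align*}
{\rm Q_{minimax}}:&\quad \text{minimize }\ \max_{1\le i\le k}\ \max\{L(z_{i-1},x_i),\,R(x_i,z_i)\},\\
{\rm Q_{minisum}}:&\quad \text{minimize }\ \sum_{1\le i\le k}\bigl(S_L(z_{i-1},x_i)+S_R(x_i,z_i)\bigr).
\end{align*}
The function $L$ is nonincreasing in $z$ and nondecreasing in $x$, and the opposite holds for $R$.
If a sink lies outside the span of its group, moving it to the nearer end of the span makes one of its two terms zero and does not increase the other.
Hence we need not require the sinks to lie in their spans.
An empty group can be given cost $0$.
Allowing empty groups does not change the optimum, because an unused sink can take over an end vertex of another group.

Both $L$ and $R$ are lower semicontinuous, so ${\rm Q_{minimax}}$ attains its optimum $T^*$.
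Since $k<n$, we have $0<T^*\le v_n-v_1+W_n$.

We use range minimum and maximum queries on arrays.
They take $O(1)$ time after linear preprocessing~\cite{bf}.

\subsection{Feasibility test}
A value $T$ is {\it feasible} if $T\ge T^*$.
We test this greedily, as in~\cite{bghkk}.
Fix $T>0$.
For $z\in[0,W_n]$, let $\varphi(z)$ be the largest $x\in P$ with $L(z,x)\le T$.
For $x\in P$, let $\psi(x)$ be the largest $z\in[0,W_n]$ with $R(x,z)\le T$.

By (\ref{eq:L}), every $h$ with $W_h>z$ imposes the condition $x\le v_h+\max\{0,z+T-W_h\}$.
The conditions imposed by (\ref{eq:R}) are analogous. Thus
\begin{align}
\varphi(z)&=\min\Bigl\{v_j,\ z+T+\min_{z<W_h<z+T}(v_h-W_h)\Bigr\},\label{eq:phi}\\
\psi(x)&=\min\Bigl\{W_{j'-1},\ x+T+\min_{x<v_h<x+T}(W_{h-1}-v_h)\Bigr\}.\label{eq:psi}
\end{align}
Here $j$ is the least index with $W_j\ge z+T$ (or $n$ if there is none), $j'$ is the least index with $v_{j'}\ge x+T$ (or $n+1$), and an empty minimum is $+\infty$.
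Let $g(z)$ be the largest element of $Z$ not exceeding $\psi(\varphi(z))$.

\begin{clm}\label{clm:greedy}
The map $g$ is nondecreasing, and $g(z)\ge W_h$ holds whenever $z\ge W_{h-1}$, for $1\le h\le n$.
The value $T$ is feasible if and only if $g^k(0)=W_n$.
\end{clm}
\begin{proof}
The maps $\varphi$ and $\psi$ are nondecreasing, and hence so is $g$.
If $z\ge W_{h-1}$, then $L(z,v_h)=0=R(v_h,W_h)$, which gives $g(z)\ge W_h$.
A plan of cost at most $T$ satisfies $x_i\le\varphi(z_{i-1})$ and $z_i\le\psi(x_i)$, so $z_i\le g^i(0)$ by induction.
Conversely, if $g^k(0)=W_n$, then $z_i=g^i(0)$ and $x_i=\varphi(z_{i-1})$ form such a plan.
\qed
\end{proof}

A {\it table} represents a function by a sorted list of {\it pieces} that partition its domain.
A piece is an interval, possibly a single point, on which the function is a constant or a translation $z\mapsto z+{\rm const}$.
For each end of a piece we record whether it is included.

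\begin{clm}\label{clm:comp}
Let $f_1$ and $f_2$ have tables with $p_1$ and $p_2$ pieces, where $f_1$ is nondecreasing and maps into the domain of $f_2$.
Then $f_2\circ f_1$ has a table with at most $p_1+p_2$ pieces.
It is obtained by one merge of sorted lists of total size $O(p_1+p_2)$ and linear further work.
\end{clm}
\begin{proof}
Merge the endpoints of the images of the pieces of $f_1$ with the endpoints of the pieces of $f_2$, noting equalities.
By monotonicity, each boundary between two pieces of $f_2$ cuts at most one piece of $f_1$.
On each resulting piece the composition is a constant or a translation.
\qed
\end{proof}

Merge the lists $(W_h)$ and $(W_h-T)$.
At each of these points, and between any two consecutive ones, the indices in (\ref{eq:phi}) are fixed.
There $\varphi$ is the minimum of a constant and a translation, which one range minimum query determines.
So $\varphi$ has a table with $O(n)$ pieces.
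The same holds for $\psi$ and for rounding down to $Z$.
By Claim~\ref{clm:comp}, a constant number of merges produces a table of $g$ with $O(n)$ pieces, whose endpoints include every $W_h$.
One scan of this table computes $g^k(0)$, so a feasibility test takes $O(n)$ time.

\subsection{Key properties of the greedy map}
Let $0=u_0<u_1<\dots<u_q=W_n$ be the endpoints of the pieces of $g$, so that $q=O(n)$.
Put $J_a=[u_a,g(u_a)]$.
For $a<b$ and $z\in J_a$, let $t_{a,b}(z)$ be the least $t\ge0$ with $g^t(z)\ge u_b$, and let $H_{a,b}(z)=g^t(z)$ for this $t$.

We have $H_{a,b}(z)\in J_b$.
Indeed, if $t\ge1$ then $g^{t-1}(z)<u_b$, and if $t=0$ then $z\le g(u_a)\le g(u_b)$.
Hence, for $a<b<e$,
\begin{equation}\label{eq:compose}
H_{a,e}=H_{b,e}\circ H_{a,b},\qquad t_{a,e}=t_{a,b}+t_{b,e}\circ H_{a,b}.
\end{equation}
By Claim~\ref{clm:greedy}, $T$ is feasible if and only if $t_{0,q}(0)\le k$.
In a table of $H_{a,b}$ we require $t_{a,b}$ to be constant on each piece, and we store this constant.

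\begin{lem}\label{lem:H}
The map $H_{a,b}$ has a table with at most $3(b-a)$ pieces.
Such a table of $H_{a,e}$ is obtained from those of $H_{a,b}$ and $H_{b,e}$ by one merge and linear further work.
\end{lem}
\begin{proof}
Every $W_h$ occurs among $u_0,\dots,u_q$, so Claim~\ref{clm:greedy} gives $g(z)\ge u_{a+1}$ on $[u_a,u_{a+1})$.
Thus $H_{a,a+1}=g$ and $t_{a,a+1}=1$ on the two pieces $\{u_a\}$ and $(u_a,u_{a+1})$.
On the rest of $J_a$ the map is the identity and $t_{a,a+1}=0$.

For the induction step, let $t=t_{a,b}(u_a)\ge1$.
The function $t_{a,b}$ is nonincreasing and equals $t-1$ at $g(u_a)$.
So $J_a$ consists of a left part on which $H_{a,b}=g^t$ and a right part on which $H_{a,b}=g^{t-1}$.
The values on the left part are at least $g^t(u_a)$.
Those on the right part are at most $g^{t-1}(g(u_a))=g^t(u_a)$.
Therefore $H_{a,b}$ is nondecreasing when we list the right part before the left part.
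With the pieces in this order, the proof of Claim~\ref{clm:comp} applies to (\ref{eq:compose}), and gives at most $3(b-a)+3(e-b)$ pieces.
\qed
\end{proof}

\subsection{Algorithm based on parametric search}
We build the tables for an unknown $T$ by Megiddo's parametric search~\cite{m}.
Following an idea of Frederickson~\cite{f}, we use the tables already built to speed up later tests.

The algorithm maintains an infeasible value $T_1$ and a feasible value $T_2$.
Initially $T_1=0$ and $T_2=v_n-v_1+W_n$.
Every number in a table is stored as an affine function of $T$, and the tables are valid for all $T\in(T_1,T_2)$.
A comparison of two such numbers has a fixed outcome on $(T_1,T_2)$ unless their difference has an isolated root there.
In that case we test the root, replace $T_1$ or $T_2$ by it, and thereby decide the comparison.
A {\it batch} of $m$ independent comparisons is decided by repeatedly testing the median of the remaining roots.
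This takes $O(\log m)$ tests and $O(m)$ further time.

\subsubsection{Stage 0:}
We build the table of $g$ and all tables $H_{a,a+1}$.
This requires $O(1)$ merges and $O(1)$ batches, each of size $O(n)$.
We carry out a merge as $O(n)$ independent binary searches, scheduled by Cole's method~\cite{c}.
Give each search a weight equal to its number of remaining candidates, and test the weighted median of the roots of the pending comparisons.
Searches holding at least half of the total weight then advance and halve their weights.
The total weight starts at $O(n^2)$, so $O(\log n)$ tests suffice.

\subsubsection{Stage $j$ for $1\le j\le\lceil\log_2q\rceil$:}
We combine the tables of the previous stage in consecutive pairs by Lemma~\ref{lem:H}, and carry over an unpaired last table.
Each table has $O(2^j)$ pieces.

Two sorted lists of total size $m$ can be merged with $O(m)$ operations whose comparisons form $O(\log m)$ batches.
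For this standard fact, locate every $\lceil\log m\rceil$-th element of each list in the other list by binary search, and then merge the resulting short sublists side by side.
We run all merges of the stage together, so the stage has $O(j)$ batches.

To test a value $T\in(T_1,T_2)$ during this stage, we start from $z=0$ and pass through the tables of stage $j-1$ from left to right.
In each table we locate the current point by binary search, apply $H$, and add the stored value of $t$.
By (\ref{eq:compose}), the total is $t_{0,q}(0)$.

\subsubsection{Output:}
After the last stage, $t_{0,q}(0)$ is the same for all $T\in(T_1,T_2)$.
Since $T_1<T^*$, this interval contains infeasible values, and so all its values are infeasible.
Hence $T^*=T_2$, and the greedy construction for $T_2$ gives an optimal plan.

\subsection{Time complexity}
Stage 0 takes $O(n\log n)$ time.
Stage $j\ge1$ makes $O(j\log n)$ tests, each in $O(jn/2^j)$ time, and needs $O(n)$ further time.
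Since $\sum_j j^2/2^j$ converges, the total is $O(n\log n)$.

For small $k$ we proceed as in~\cite{bghkk}.
After $O(n)$ preprocessing, (\ref{eq:phi}) and (\ref{eq:psi}) evaluate $g$ at one point in $O(\log n)$ time, so a test takes $O(k\log n)$ time.
We run this test for an unknown $T$ and decide each of its $O(k\log n)$ comparisons by at most one test.
At the end $T^*=T_2$ for the same reason as above.
This takes $O(n+k^2\log^2n)$ time, which is $O(n)$ for $k\le n^{1/3}$.

\begin{thm}\label{thm:mm}
In a dynamic path network with uniform capacity and an arbitrary set of splittable vertices, the minimax $k$-sink location problem can be solved deterministically in $O(\min\{n\log n,\ n+k^2\log^2n\})$ time.
\end{thm}

\section{Minisum $k$-sink location problem}
We reduce ${\rm Q_{minisum}}$ to a path problem in a Monge graph.
We do not know how to evaluate a single link weight of this graph in constant time.
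We show instead that a whole step of dynamic programming takes linear time, and we build the algorithm from such steps.

\subsection{Reduction to a minimum link path problem}
An array $M$ with ordered rows and columns is {\it Monge} if
\[
M(r,j)+M(r',j')\le M(r,j')+M(r',j)\qquad\text{for } r\le r' \text{ and } j\le j'.
\]
Equivalently, $M(r',j)-M(r,j)$ is nonincreasing in $j$.
The following reduction is that of~\cite{hktw}. We verify it for an arbitrary set $Z$.

The cost of a fixed group is linear in the position of its sink on each open edge, and its value at an end vertex is at most the limit from inside the edge.
So we may place all sinks at vertices~\cite{hgk}.
Write $S_L(z,j)$ for $S_L(z,v_j)$ and $S_R(i,z)$ for $S_R(v_i,z)$, and define
\begin{equation}\label{eq:C}
C(i,j)=\min_{z\in Z}\ \bigl(S_R(i,z)+S_L(z,j)\bigr).
\end{equation}
The term $S_R(i,z)$ is nondecreasing in $z$ and vanishes for $z\le W_i$.
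The term $S_L(z,j)$ is nonincreasing in $z$ and vanishes for $z\ge W_{j-1}$.
Hence $C(i,i)=0$, and for $i<j$ the minimum is attained in $[W_i,W_{j-1}]$.

\begin{clm}\label{clm:monge}
The arrays $S_R$, $S_L$ and $C$ are Monge.
\end{clm}
\begin{proof}
For $z\le z'$, the integral of $R(v_i,y)$ over $[z,z']$ is nonincreasing in $i$, and that of $L(y,v_j)$ is nondecreasing in $j$.
This proves the claim for $S_R$ and $S_L$.
Let $i\le i'$ and $j\le j'$, and let $z$ and $z'$ attain $C(i,j')$ and $C(i',j)$.
If $z\le z'$, use $z$ for $(i,j)$ and $z'$ for $(i',j')$, and apply the inequality for $S_R$.
Otherwise use $z'$ for $(i,j)$ and $z$ for $(i',j')$, and apply the inequality for $S_L$.
\qed
\end{proof}

In particular $C(i,h)+C(h,j)\le C(i,j)$ for $i<h<j$, so we may take the $k$ sinks to be distinct.
At each end of the path, add an unsplittable vertex with supply $1$ at a distance greater than $v_n-v_1+W_n$, and make it an extra sink.
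Every original unit reaches any original sink sooner than it could reach an added vertex.
So, when the other sink is an original vertex, the minimum in (\ref{eq:C}) sends no original supply to an added vertex.

From now on, $n$, $v_h$, $W_h$ and $Z$ refer to the extended path, and $K=k+1$.
Consider the graph with nodes $1,\dots,n$ that has a {\it link} $(i,j)$ of weight $C(i,j)$ for all $i<j$.
Then ${\rm Q_{minisum}}$ asks for a minimum weight path from $1$ to $n$ with exactly $K$ links.
The inner nodes of the path are the sinks, and the minimizers in (\ref{eq:C}) give the divider.

\subsection{How to compute $S_L$ and $S_R$}

\begin{lem}\label{lem:eval}
On each cell $t$, the functions $S_R(i,\cdot)$ and $S_L(\cdot,i)$ are polynomials of degree at most two.
After $O(n)$ preprocessing, their coefficients can be computed from $i$ and $t$ in $O(1)$ time.
For $i<t$, the function $S_R(i,z)-z^2/2$ is linear on cell $t$, and its slope is strictly decreasing in $i$.
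\end{lem}
\begin{proof}
By symmetry we treat only $S_R$. It vanishes on cell $t$ if $i\ge t$.
Let $\gamma_h=v_h-W_{h-1}$.
For $l>i$ and $y\in(W_{l-1},W_l]$, equation (\ref{eq:R}) reads $R(v_i,y)=y-v_i+\max_{i<h\le l}\gamma_h$.
Define
\[
G(i)=\sum_{l=i+1}^n w_l\max_{i<h\le l}\gamma_h .
\]
Let $s$ be the least index greater than $i+1$ with $\gamma_s>\gamma_{i+1}$, or $s=n+1$ if there is none.
Then $G(i)=\gamma_{i+1}(W_{s-1}-W_i)+G(s-1)$, and $G(n)=0$.
One scan from right to left with a stack finds all these indices $s$, and so computes $G$ in $O(n)$ time.

Given $i<t$, a range maximum query finds an index $m\in(i,t]$ that maximizes $\gamma_m$.
For $l\ge m$ we have $\max_{i<h\le l}\gamma_h=\max_{m\le h\le l}\gamma_h$, and this value is $\gamma_m$ when $l\le t$.
Thus $G(i)-G(m-1)$ is exactly the part of $G(i)$ with $l<m$.
For $z$ in cell $t$, integration now gives
\[
S_R(i,z)=\frac{z^2-W_i^2}{2}-v_i(z-W_i)+G(i)-G(m-1)+\gamma_m(z-W_{m-1}).
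\]
The slope in the statement is $\gamma_m-v_i$, which strictly decreases as $i$ grows.
\qed
\end{proof}

\subsection{A dynamic programming step in linear time}
The SMAWK algorithm finds all column minima of a $p\times q$ Monge array in $O(p+q)$ time, given constant-time access to the entries~\cite{smawk}.
We need an on-line form in which the number of rows that arrive between two queries is not known in advance.
The method is due to Wilber, Galil and Park, and Eppstein~\cite{w,gp,e}. We include a proof of the form that we use.

\begin{clm}\label{clm:online}
Let $M$ be a Monge array with $q$ columns and constant-time access.
Suppose that its rows are inserted in order, and that the insertions are interleaved with $q$ queries.
The $j$-th query asks for a minimum of column $j$ over the nonempty set of rows inserted so far.
Then $p$ insertions and the $q$ queries take $O(p+q)$ time.
\end{clm}
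\begin{proof}
We keep a set of {\it active} rows and, for every column, the best entry recorded so far.
A {\it run} applies SMAWK to the $m$ active rows and the next $m$ columns to be queried (all remaining columns, if there are fewer), and updates the records.
Let $e$ be its last column and $\mu$ the minimum that it finds there.
The run is {\it live} until column $e$ has been queried or the run is cancelled.
A query starts a run if none is live, and returns the recorded entry.

An inserted row $r$ becomes active. Suppose that a run is live.
If $M(r,e)\ge\mu$, then by the Monge property $r$ improves no column up to $e$.
If $M(r,e)<\mu$, then $r$ beats all other active rows in column $e$, and hence in all later columns.
In the remaining columns up to $e$, the records already account for those rows.
So we deactivate them and cancel the run.
It follows that all answers are correct.

A run on $m$ rows takes $O(m)$ time.
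It ends after $m$ queries, or with the deactivation of its $m$ rows, or with the last query.
\qed
\end{proof}

To break ties, we allow the values $f(i)$ below to be tuples of constant length, compared lexicographically.
Costs are added to the first component.

\begin{lem}\label{lem:step}
Let $a\le b\le e$, and let values $f(a),\dots,f(b)$ be given. All values
\[
f'(j)=\min\{f(i)+C(i,j)\mid a\le i\le b,\ i<j\},\qquad a<j\le e,
\]
can be computed in $O(e-a)$ time, together with minimizing $i$ and $z$.
Moreover, $f'(j)$ is reported before $f(j)$ is read.
\end{lem}
\begin{proof}
We apply Claim~\ref{clm:online} to two arrays.
The first is $A(i,t)=f(i)+S_R(i,W_t)$.
A row of the second is a pair $(I,i)$, where $I$ is a closed interval within one cell, and
\[
B((I,i),j)=\min_{z\in I}\ \bigl(f(i)+S_R(i,z)+S_L(z,j)\bigr).
\]
By Lemma~\ref{lem:eval}, an entry of either array takes $O(1)$ time, and $A$ is Monge by Claim~\ref{clm:monge}.

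The rows of $B$ will be inserted so that $\max I\le\min I'$ whenever $r=(I,i)$ precedes $r'=(I',i')$.
Then $B$ is also Monge.
Indeed, let $j\le j'$, and let $z\in I$ and $z'\in I'$ attain $B(r,j')$ and $B(r',j)$.
Use $z$ for $B(r,j)$ and $z'$ for $B(r',j')$, and apply the inequality for $S_L$ to $z\le z'$.

For $t=a,\dots,e-1$ we do the following.
\begin{enumerate}
\item If $t\le b$, insert row $t$ into $A$.
Query column $t$, and let $\pi_t$ be the minimizing row.
If $t>a$ and $\pi_t<\pi_{t-1}$, replace $\pi_t$ by $\pi_{t-1}$, which is also minimizing by the Monge property.
\item If $t>a$ and $v_t$ is splittable, consider on cell $t$ the lines $f(i)+S_R(i,z)-z^2/2$ for $\pi_{t-1}\le i\le\min\{\pi_t,t-1\}$.
For each of them, find the closed interval $I$ on which its first component is smallest.
The slopes are distinct and sorted by Lemma~\ref{lem:eval}, so this lower envelope takes linear time.
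Insert into $B$, from left to right, all pairs $(I,i)$ with $I\ne\emptyset$, including those where $I$ is a single point.
\item Insert $(\{W_t\},\pi_t)$ into $B$, query column $t+1$, and report the answer as $f'(t+1)$.
\end{enumerate}

Let $j=t+1$.
Every row $(I,i)$ inserted so far has $a\le i\le b$, $i<j$ and $I\subseteq Z$.
So the answer is at least $f'(j)$.

Conversely, let $i$ and $z\in Z\cap[W_i,W_t]$ attain $f'(j)$.
If $z=W_l$, then $i\le l\le t$, and the row $(\{W_l\},\pi_l)$ is at least as good.
Otherwise $z$ is interior to a splittable cell $l$ with $i<l\le t$.
Since $S_R$ is Monge, on this cell an index $i<\pi_{l-1}$ is no better than $\pi_{l-1}$, and an index $i>\pi_l$ is no better than $\pi_l$.
So a best index for $z$ was considered in Step 2, and it was inserted with an interval that contains $z$.
Hence the answer equals $f'(j)$.

Step 2 handles at most $\pi_t-\pi_{t-1}+1$ lines.
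These numbers sum to $O(e-a)$, which also bounds the number of rows of $B$.
\qed
\end{proof}

\subsection{Known properties of Monge graphs}
This subsection adapts known facts.
Link penalties and convexity come from~\cite{blp,ast}, interlacing from~\cite{bddg}, and the monotonicity of link counts appears in~\cite{wan}.
Chi and Lian~\cite{cl} proved Claim~\ref{clm:add} below and the counterpart of Lemma~\ref{lem:prim}(ii) for constant-time weights.
The idea of adjusting the penalty by means of the thresholds of separate blocks is also theirs.
We give short proofs, since we need strict versions and must work through Lemma~\ref{lem:step}.

We add $\varepsilon j$ to the weight of link $(i,j)$, where $\varepsilon>0$ is infinitesimal.
That is, weights are pairs $(C(i,j),j)$, compared lexicographically. They are still Monge.
For a node interval $I=[a,b]$ let $|I|=b-a$.
For $1\le p\le|I|$, let $F_I(p)$ be the minimum weight of a $p$-link path from $a$ to $b$.

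\begin{clm}\label{clm:inter}
The optimal $p$-link path $(s_0,\dots,s_p)$ on $I$ is unique.
If $p<|I|$, the optimal $(p+1)$-link path $(s'_0,\dots,s'_{p+1})$ satisfies $s_{i-1}\le s'_i\le s_i$ for $1\le i\le p$.
\end{clm}
\begin{proof}
The coordinatewise minimum and maximum of two $p$-link paths are $p$-link paths.
By the Monge property, their total weight is at most that of the given paths.
If the given paths are both optimal on $I$, their minimum is therefore optimal.
It then has the same sum of nodes as each of them, so all three coincide.

Now take optimal $p$-link paths on $[a,b]$ and $[a',b']$ with $a\le a'$ and $b\le b'$.
Their minimum is optimal on $[a,b]$, so the first path is coordinatewise at most the second.
Apply this to compare $(s_0,\dots,s_p)$ with $(s'_0,\dots,s'_p)$ and with $(s'_1,\dots,s'_{p+1})$.
\qed
\end{proof}

The numbers $\delta_I(p)=F_I(p)-F_I(p+1)$ for $1\le p<|I|$ are the {\it thresholds} of $I$.
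For a {\it penalty} $\lambda$, let $N_I(\lambda)$ be the least $p$ that minimizes $F_I(p)+\lambda p$.
We put $N_{[a,a]}=0$ and $N=N_{[1,n]}$.

\begin{clm}\label{clm:convex}
The thresholds of $I$ are strictly decreasing in $p$.
Hence, for $|I|\ge1$, $N_I(\lambda)$ is one plus the number of thresholds greater than $\lambda$.
Moreover, $N_I(\lambda)$ does not decrease when $I$ is extended.
\end{clm}
\begin{proof}
Let $(s_0,\dots,s_p)$ and $(s'_0,\dots,s'_{p'})$ be paths with $s_0=s'_0$ and $s'_{p'}\le s_p$, and let $1\le r\le p'-p$.
Take the least $i\ge1$ with $s'_{i+r}\le s_i$. It exists, because $i=p$ qualifies.
Then $s_{i-1}<s'_{i+r-1}<s'_{i+r}\le s_i$.
By the Monge property, the paths
\[
(s_0,\dots,s_{i-1},s'_{i+r},\dots,s'_{p'})\quad\text{and}\quad(s'_0,\dots,s'_{i+r-1},s_i,\dots,s_p)
\]
have total weight at most that of the given paths. They have $p'-r$ and $p+r$ links.

Apply this with $r=1$ to the optimal paths on $I$ with $p$ and $p+2$ links.
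The two resulting paths have $p+1$ links and differ in their $i$-th nodes, so at most one of them is optimal.
Thus $2F_I(p+1)<F_I(p)+F_I(p+2)$.

Next suppose that $a<b<b'$ and $p'=N_{[a,b]}(\lambda)>p=N_{[a,b']}(\lambda)$.
The exchange with $r=p'-p$ gives a $p$-link path on $[a,b]$ and a $p'$-link path on $[a,b']$.
Both must be optimal for the penalty $\lambda$, which contradicts the minimality of $p'$.
Extension to the left is symmetric.
\qed
\end{proof}

\begin{clm}\label{clm:add}
For $a\le h\le b$, we have $|N_{[a,b]}(\lambda)-N_{[a,h]}(\lambda)-N_{[h,b]}(\lambda)|\le1$.
\end{clm}
\begin{proof}
We may assume $a<h<b$.
Let $(s_0,\dots,s_p)$ be the optimal path with $p=N_{[a,b]}(\lambda)$ links, and let $s_{i-1}\le h\le s_i$.
Each of its subpaths is optimal for $\lambda$ and has the fewest links among such paths.
By Claim~\ref{clm:convex}, $N_{[a,h]}(\lambda)\in\{i-1,i\}$ and $N_{[h,b]}(\lambda)\in\{p-i,p-i+1\}$.
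\qed
\end{proof}

\begin{lem}\label{lem:prim}
For $I=[a,b]$, each of the following takes $O(|I|)$ time.\\
{\rm (i)} Given $\lambda$, compute $N_{[a,j]}(\lambda)$ for all $j\in I$, and the optimal path on $I$ with $N_I(\lambda)$ links and its weight.\\
{\rm (ii)} Given the optimal $p$-link path on $I$ with $p<|I|$, compute the optimal $(p+1)$-link path and its weight.
\end{lem}
\begin{proof}
For (i), apply Lemma~\ref{lem:step} on-line with $f(a)=0$ and $f(j)=f'(j)+\varepsilon j+\lambda$.
A third lexicographic component counts the links.

For (ii), Claim~\ref{clm:inter} places the nodes of the new path in the successive layers $\{a\}$, $[s_0,s_1],\dots,[s_{p-1},s_p]$, $\{b\}$.
Apply Lemma~\ref{lem:step} to each pair of consecutive layers, discarding unreachable nodes, which form a prefix of their layer.
The layers have total size $O(|I|)$, and each begins where the previous one ends.
\qed
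\end{proof}

\subsection{Algorithm based on sampling of blocks}
A {\it bracket} is a pair of penalties $\alpha\ge\beta$ with $N(\alpha)\le K\le N(\beta)$.
Its {\it gap} is $d=N(\beta)-N(\alpha)$.
Given a bracket, one application of Lemma~\ref{lem:prim}(i) and at most $d$ applications of Lemma~\ref{lem:prim}(ii) yield the optimal $K$-link path.
It therefore suffices to find a bracket with constant gap.

\subsubsection{Initial bracket:}
The total cost of any path lies between $0$ and $U=W_n(v_n-v_1+W_n)$.
So $(U+1,-U-1)$ is a bracket, and its gap is less than $4K^2$ if $n\le4K^2$.

If $n>4K^2$, divide $[1,n]$ into $K$ consecutive intervals of nearly equal length, where neighbors share an endpoint.
Together they have $n-1-K\ge2K$ thresholds.
We extract the $2K$ largest by merging the $K$ decreasing lists, and generate each threshold by Lemma~\ref{lem:prim} only when it is needed.
This takes $O(n+K\cdot n/K+K^2)=O(n)$ time.

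Let $\beta$ be the last value extracted.
No list contains a value twice, so between $K$ and $2K-1$ thresholds exceed $\beta$.
The link counts of the $K$ intervals at $\beta$ thus sum to a number in $[2K,3K-1]$.
Claim~\ref{clm:add} gives $K<N(\beta)<4K$, so $(U+1,\beta)$ is a bracket.
In both cases we obtain a gap less than $4K^2$ in $O(n)$ time.

\subsubsection{One round:}
Let $(\alpha,\beta)$ be a bracket with gap $d$. We call a threshold {\it relevant} if it lies in $(\beta,\alpha]$.
A round has parameters $D$ and $Q$, where $D$ is a power of two with $256\le D\le d/2$, and either $Q=1$ or $Q=D\le d^{1/4}$.
Put
\[
E=\lceil12d/D\rceil,\qquad \kappa=K-N(\alpha).
\]
As in the selection algorithm of Floyd and Rivest~\cite{fr}, the round takes two values from a sample that are likely to enclose the target.
\begin{enumerate}
\item Compute $\Delta(j)=N_{[1,j]}(\beta)-N_{[1,j]}(\alpha)$ for all $j$.
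Cut $[1,n]$ into consecutive {\it blocks}: a block that starts at $a$ ends at the first $b>a$ with $\Delta(b)-\Delta(a)\ge D$, or at $n$ if there is none.
\item Choose each block independently with probability $1/Q$, and compute all relevant thresholds of the chosen blocks.
Let $\eta_r$ be the $r$-th largest of them, counted with multiplicity.
Put $\eta_r=\alpha$ if $r\le0$, and $\eta_r=\beta$ if $r$ exceeds their number.
\item Let $\alpha'=\eta_{\lceil(\kappa-2E)/Q\rceil}$ and $\beta'=\eta_{\lceil(\kappa+2E)/Q\rceil}$, and compute $N(\alpha')$ and $N(\beta')$.
If $(\alpha',\beta')$ is a bracket with gap at most $8E$, the round {\it succeeds} and this bracket replaces the old one.
\end{enumerate}

\begin{lem}\label{lem:round}
If $Q=1$, the round takes $O(nD)$ time and always succeeds.
If $Q=D$, it takes $O(n)$ expected time and succeeds with probability at least $5/9$.
\end{lem}

\subsubsection{Proof of Lemma~\ref{lem:round}:}
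We first bound the blocks.
The number of relevant thresholds of $[a,b]$ is $N_{[a,b]}(\beta)-N_{[a,b]}(\alpha)$.
By Claim~\ref{clm:add}, it differs from $\Delta(b)-\Delta(a)$ by at most $2$.
In particular, $\Delta(a+1)-\Delta(a)\le2$ and $\Delta(a)\le\Delta(n)+2=d+2$.
So each block has at most $D+3$ relevant thresholds, and the number $m$ of blocks satisfies
\[
m\le(d+2)/D+1\le2d/D\le E/6 .
\]

For a chosen block $I$, we compute the optimal path for the penalty $\alpha$.
We then add one link at a time until a threshold at most $\beta$ appears or the path has $|I|$ links.
By Lemma~\ref{lem:prim}, this takes $O(D|I|)$ time.
The rest of the round takes $O(n)$ time, using linear-time selection for $\alpha'$ and $\beta'$.
This proves both time bounds.

For the analysis, let $\theta_1\ge\dots\ge\theta_M$ be the relevant thresholds of all blocks, in a fixed order.
Put $\theta_j=\alpha$ for $j\le0$ and $\theta_j=\beta$ for $j>M$.
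Let $\nu(\lambda)=N(\lambda)-N(\alpha)$.
Applying Claim~\ref{clm:add} at every block boundary, for both $\lambda$ and $\alpha$, gives
\[
\bigl|\,\nu(\lambda)-\#\{j\in[1,M]\mid\theta_j>\lambda\}\,\bigr|\le2m\qquad(\beta\le\lambda\le\alpha).
\]
Taking $\lambda=\beta$ shows that $|M-d|\le2m$, so $M\le2d$.
By Claim~\ref{clm:convex}, each value occurs at most $m$ times in the list.
Hence $|\nu(\theta_j)-j|\le3m\le E$ for $1\le j\le M$.
Together with $\nu(\alpha)=0$ and $\nu(\beta)=d\le M+E$, this gives
\begin{equation}\label{eq:rank}
\min\{j-E,\,d\}\le\nu(\theta_j)\le\max\{j+E,\,0\}\qquad\text{for every integer } j.
\end{equation}

For $i\ge1$, let $X_i$ count the elements among $\theta_1,\dots,\theta_{\min\{i,M\}}$ that belong to chosen blocks.
Consider the event that
\begin{equation}\label{eq:good}
|QX_i-\min\{i,M\}|<E/2\qquad\text{for all positive } i\in\{\kappa\pm E,\ \kappa\pm3E\}.
\end{equation}
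It always holds if $Q=1$.
If $Q=D$, then $QX_i$ has mean $\min\{i,M\}$.
The blocks are chosen independently and each contributes at most $D+3$ elements, so the variance is at most $Q(D+3)M\le4D^2d$.
By Chebyshev's inequality, (\ref{eq:good}) fails with probability at most
\[
4\cdot\frac{4D^2d}{(E/2)^2}\le\frac{64D^4}{144d}\le\frac49 .
\]

Assume (\ref{eq:good}). Let $j\in\{\kappa-2E,\kappa+2E\}$ and $r=\lceil j/Q\rceil$. We show that
\begin{equation}\label{eq:sand}
\theta_{j+E}\le\eta_r\le\theta_{j-E}.
\end{equation}
The right inequality is trivial if $j-E\le0$.
Otherwise $QX_{j-E}<j-E/2<Qr$, so $X_{j-E}<r$, and the inequality follows.
The left inequality is trivial if $r\le0$ or $j+E>M$.
Otherwise, since $Q\le E/2$, we have $QX_{j+E}>j+E/2\ge j+Q>Qr$.
So $X_{j+E}>r$, and the inequality follows.

Finally, $\nu$ is nonincreasing and $0\le\kappa\le d$. Thus (\ref{eq:rank}) and (\ref{eq:sand}) give
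\[
\kappa-4E\le\nu(\alpha')\le\kappa\le\nu(\beta')\le\kappa+4E .
\]
Since $\alpha'\ge\beta'$, the round succeeds.
\qed

\subsection{Time complexity}
The deterministic algorithm performs rounds with $D=256$ and $Q=1$ as long as $d\ge512$.
Each takes $O(n)$ time and leaves a gap of at most $8E\le3d/8+8\le d/2$.
The initial gap is less than $4K^2$, so $O(\log k)$ rounds suffice.

The randomized algorithm proceeds differently while $d\ge2^{64}$.
It lets $D=Q$ be the largest power of two not exceeding $d^{1/4}$, and repeats the round until it succeeds.
By Lemma~\ref{lem:round}, this takes $O(n)$ expected time.
The new gap is at most $8E\le192d^{3/4}+8\le d^{7/8}$.
After $O(\log\log k)$ successes we have $d<2^{64}$, and a constant number of deterministic rounds follows.

Both algorithms finish in $O(n)$ time from a bracket with gap less than $512$.
Every new bracket is verified in Step 3, so the output is optimal for all random choices.

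\begin{thm}\label{thm:ms}
In a dynamic path network with uniform capacity and an arbitrary set of splittable vertices, the minisum $k$-sink location problem can be solved deterministically in $O(n\log k)$ time.
It can also be solved in $O(n\log\log k)$ expected time by a randomized algorithm whose output is always optimal.
\end{thm}

\section{Conclusion}
We have treated $k$-sink location on paths with uniform capacity and continuous supplies, where any given set of vertices may split their supplies.
Both problems can be solved in $O(n\log k)$ deterministic time, and the minisum problem in $O(n\log\log k)$ expected time.

We have no superlinear lower bound, and it remains open whether linear time suffices for all $k$ in this model.
Our use of tables of translations and the constant-time evaluation in Lemma~\ref{lem:eval} both depend on the capacity being uniform.

\end{document}
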